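# Wide Transformers Learn Minimal Degree Interpolators on the Unseen, over Any Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** In generalization on the unseen (GOTU), Transformers have been observed to learn interpolators of minimal degree on Boolean inputs (Abbe et al., 2023) and to depart from this rule on larger alphabets (Pushkin et al., 2024). The accompanying theorems concern random features and linear networks. We prove the minimal degree bias for Transformers themselves, in the kernel regime. The result covers encoders of any depth with multi-head softmax attention, layer normalization and residual connections, on any finite alphabet and any sparse task. The degree being minimized is the number of interacting tokens. If the data admit an interpolator of minimal degree $p_*$ and the input length $d$ diverges, then gradient flow fits the data at time scale $d^{2p_*}$. At every later polynomial time, its output is asymptotically an interpolator of degree $p_*$. On Boolean inputs the limit is exactly the minimal degree-profile interpolator of Abbe et al. The proof derives the bias from the exchangeability of positions and the averaging performed by attention.

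## 1. Introduction

A training set for a combinatorial task usually misses entire families of token combinations. What a model predicts on them is decided by its architecture and its optimizer. The GOTU setting of Abbe et al. (2023) isolates this effect by revealing the target on one part of the domain and testing on the rest.

For sparse Boolean targets, Abbe et al. proved that random feature (RF) models select the interpolator of minimal degree profile. They found the same behavior experimentally in Transformers. Pushkin, Berthier and Abbe (2024) then showed that the RF result is fragile: it extends to roots of unity but fails for integer tokens. In their experiments a Transformer on a ternary alphabet also missed the minimal degree interpolator (MDI), and they asked what drives the bias of Transformers.

Two questions result. Does the Transformer architecture provably have a minimal degree bias? If so, is the bias special to two-letter alphabets?

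We answer both in the limit used for the RF theorems, in which the width diverges first and the input length second. We treat (i) training of the readout, and (ii) lazy training of all parameters. In both cases the bias holds on every alphabet. To our knowledge, no such theorem was known for Transformers, even for one block and Boolean inputs.

## 2. Paper Contributions and a Motivating Example

Take the task of Pushkin et al., with tokens in $\{-1,0,1\}$, target $f(x)=x_1x_2$, and training inputs constrained by
$$(x_1-1)(x_2-1)=0 .$$
A Transformer reads tokens through a random embedding table, so their numerical values mean nothing to it. It can, however, distinguish a sum of single-token functions from a function in which two tokens interact. Here exactly one interpolator has the form $g_1(x_1)+g_2(x_2)$, namely $x_1+x_2-1$. Our results show that a wide Transformer learns this function for all polynomial times $t\gg d^2$. In general, we prove the following.

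1. **(Any alphabet)** The trained Transformer approaches the set of interpolators with the fewest interacting tokens. Interactions of $m$ tokens are learned at time scale $d^{2m}$. See Theorem 4.1.
2. **(Mechanism)** This holds for every exchangeable, nondegenerate feature map that depends smoothly on the tokens, with weight $1/d$ on each. We verify these properties for deep softmax Transformers. See Section 5.
3. **(Boolean alphabet)** The Transformer minimizes the entire degree profile, at every stage of learning. See Theorem 6.1.

On the task above, Pushkin et al. report convergence to
$$\tfrac12(x_1+x_2-x_1^2+x_1x_2-x_2^2+x_1^2x_2^2),$$
using $d=15$, width 64 and AdamW. Checking the nine inputs shows that this polynomial equals $\min(x_1,x_2)$. By our theorem, the third letter alone cannot explain this outcome. It must involve finite size, feature learning or the optimizer.

## 3. Background

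### 3.1 Notation

Let $\Sigma$ be an alphabet of size $q\ge2$ and let $\nu$ be a distribution on $\Sigma$ with full support. Fix $k$ and write $x=(z,y)\in\Sigma^k\times\Sigma^{d-k}$. The seen set is a nonempty $S\subseteq\Sigma^k$, and $\rho$ is a distribution with support $S$. Training inputs have law $\mu=\rho\otimes\nu^{d-k}$ and labels $f(z)$. For functions, $\|\cdot\|$ is the $L^2$ norm under the product of copies of $\nu$, so it includes the unseen inputs. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$.

Let $\chi_0=1,\chi_1,\dots,\chi_{q-1}$ be an orthonormal basis of $L^2(\nu)$. For $a\in\{0,\dots,q-1\}^k$, set $\chi_a(z)=\prod_i\chi_{a_i}(z_i)$, and let $|a|$ be the size of $\operatorname{supp}a=\{i:a_i\ne0\}$. We use the same notation for indices $\alpha$ of length $d$.

The space $V_m=\operatorname{span}\{\chi_a:|a|\le m\}$ consists of the sums of functions of at most $m$ tokens, and $V_{-1}=\{0\}$. The *degree* of $g$ is the least $m$ with $g\in V_m$. This is the Efron–Stein degree, which equals the polynomial degree on $\{\pm1\}^k$. We denote by $g^{=m}$ the projection of $g$ on $\operatorname{span}\{\chi_a:|a|=m\}$.

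Finally, $p_*$ is the least degree of a function equal to $f$ on $S$, and $\mathrm{MDI}(f)$ is the set of such functions in $V_{p_*}$. We let $f_m$ be the projection of $f$ on $V_m|_S$ in $L^2(\rho)$.

### 3.2 Transformer Model and Different Regimes

We use the encoder architecture of Pushkin et al., without additive biases or affine normalization parameters. It has width $n$, $H$ heads and $L\ge1$ blocks. A classification token $x_0=\mathrm{cls}$ is prepended, and position $i$ starts from the sum $h_i=e_{x_i}+p_i\in\mathbb R^n$ of a token and a position embedding. Let $\bar h$ denote $h$ normalized to empirical mean zero and variance one. Each block applies
$$h_i\leftarrow h_i+W^O\Big[\sum_{j=0}^d\operatorname{softmax}_j\Big(\frac{\langle W^Q_l\bar h_i,W^K_l\bar h_j\rangle}{\sqrt{n/H}}\Big)W^V_l\bar h_j\Big]_{l=1}^H,\qquad h_i\leftarrow h_i+W^{(2)}\sigma(W^{(1)}\bar h_i).$$
The head matrices have size $(n/H)\times n$ and the others $n\times n$. The output is $F(\theta;x)=\langle w,\bar h_0\rangle$. Each matrix, and $w$, is $n^{-1/2}$ times an array of parameters. All parameters $\theta$, embeddings included, are initially independent standard Gaussians.

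**Assumption 3.1.** The activation $\sigma$ is smooth and not a polynomial. It and each of its derivatives grow at most polynomially.

GELU, softplus and tanh qualify. We run gradient flow on $\frac12\mathbb E_\mu(g-f)^2$ in one of two regimes.

- In the *readout regime*, the parameters of $w$ are trained from zero and all others are frozen.
- In the *lazy regime* (Chizat et al., 2019), all parameters are trained. The model is $\kappa[F(\theta+\vartheta/\kappa)-F(\theta)]$, the flow runs in $\vartheta$ from zero, and $\kappa\to\infty$.

**Proposition 3.2.** *Fix $d$ and $t$, and let $H\to\infty$ and $n/H\to\infty$. In either regime, the output at time $t$ converges in probability to $g_t=\langle w_t,\Phi(\cdot)\rangle$, where*
$$\dot w_t=-\mathbb E_\mu\big[(\langle w_t,\Phi(x)\rangle-f(z))\Phi(x)\big],\qquad w_0=0.\tag{1}$$
*Here $\Phi$ is a deterministic map into a Hilbert space, which depends on the regime.*

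Limits of this kind are due to Hron et al. (2020). Appendix A constructs $\Phi$ in the form we need and proves the proposition.

## 4. Min-Degree Interpolation by Transformers

**Theorem 4.1.** *Fix $\Sigma,\nu,k,\rho,L$, an activation satisfying Assumption 3.1, and $\beta>0$. In either regime there is a constant $C$ with the following property. For all large $d$, all $0<t\le d^\beta$ and all $f$ with $\|f\|_\rho\le1$,*
$$\operatorname{dist}\big(g_t,\mathrm{MDI}(f)\big)\le C\Big(\frac1{\sqrt d}+\frac{d^{p_*}}{\sqrt t}\Big).\tag{2}$$
*More precisely, there is a function $\tilde g_t$ of $z$ alone, depending linearly on $f$, such that for every $0\le m\le k$:*

*(a)* $\|g_t-\tilde g_t\|\le Cd^{-1/2}$;

*(b)* $\|\tilde g_t^{=m}\|\le C\min\{1,\ t\,d^{-2m},\ d^{\,p_*-m}\}$;

*(c)* $\|\tilde g_t-f_m\|_\rho\le C\delta_m$, *where*
$$\delta_m=\frac1{\sqrt d}+\frac{d^m}{\sqrt t}+\mathbf 1_{m<p_*}\frac{\sqrt t}{d^{m+1}} .$$

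**Remark 4.2.** For $m<p_*$ and $d^{2m}\ll t\ll d^{2m+2}$, the output is asymptotically a best fit of degree at most $m$. The training loss is nonincreasing, so for $p_*\ge1$ it stays bounded away from zero when $t\ll d^{2p_*}$. The time scale in (2) is therefore sharp.

**Remark 4.3.** The bias also acts below the top degree. Let $g$ be any interpolator. Apply (b) to the two terms of $f=g^{<m}|_S+g^{\ge m}|_S$ and use linearity. This gives
$$\|\tilde g_t^{\ge m}\|\le C'\big(\|g^{\ge m}\|+1/d\big).$$
Thus all high-degree tails are minimized simultaneously, up to a constant factor independent of $f$.

**Example 4.4.** Let $f=1$ with the constraint $x_1=1$, on at least three numerical letters. Pushkin et al. show that the RF model with activation $(1+x)^2$ learns $\frac25x_1+\frac35$. The Transformer learns $1$.

**Example 4.5.** Polynomial degree is not what the Transformer minimizes. Let $\Sigma=\{0,\dots,q-1\}$, $f=z_1z_2$ and
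$$S=\{z_1=0\}\cup\{(c,0):c<q-1\}\cup\{(q-1,1)\}.$$
The only interpolator in $V_1$ is $(q-1)\mathbf 1\{z_1=q-1\}$, so this function is learned. Its polynomial degree is $q-1$, although the target is quadratic.

Theorem 4.1 follows from the two results of the next section. The main difficulty is that the Transformer kernel has no symmetry that makes it diagonal in the Fourier basis, even on Boolean inputs. An interaction of $m$ specified tokens enters the features at scale $d^{-m}$. So does a polynomial of degree $2m$ in the standardized token counts of the whole sequence, and the two are fitted together. Moreover, the weights reach norm of order $d^{p_*}$. A norm bound removes the degrees above $p_*$, but it still allows diverging low-degree terms that vanish on the seen domain. Such divergences do occur for other nearly flat kernels (Driscoll and Fornberg, 2002). Lemmas C.4 and C.5 exclude them using the permutation symmetry.

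## 5. A General Criterion for the Min-Degree Bias

Let $\Delta$ be the simplex of distributions on $\Sigma$. A point $s\in\Delta^d$ is a sequence of *soft tokens*, and we identify $x$ with its sequence of point masses. Set $\bar s=(\nu,\dots,\nu)$, and give tangent directions the norm $|v|=\frac1d\sum_i\|v_i\|_1$.

For $1\le b<q$, let $\partial_{i,b}$ be the derivative in the direction whose $i$-th block is $d\,\nu\chi_b$ and whose other blocks vanish. Let $\partial_{0,b}=\frac1d\sum_{i=1}^d\partial_{i,b}$. All these directions have norm at most one. For $\gamma\in\mathbb N^{q-1}$, write $|\gamma|=\sum_b\gamma_b$ and
$$\partial_a=\prod_{i\in\operatorname{supp}a}\partial_{i,a_i},\qquad\partial_0^\gamma=\prod_b\partial_{0,b}^{\gamma_b}.$$

**Assumption 5.1.** For each $d$, the feature map $\Phi$ extends smoothly to $\Delta^d$, and the following hold.

- **(A1) Exchangeability.** $\langle\Phi(\pi s),\Phi(\pi s')\rangle=\langle\Phi(s),\Phi(s')\rangle$ for every permutation $\pi$ of the $d$ positions.
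- **(A2) Averaging.** For each $j\ge0$, $\|D^j\Phi(s)[v^1,\dots,v^j]\|\le C_j|v^1|\cdots|v^j|$, uniformly in $s$ and $d$.
- **(A3) Nondegeneracy.** For each $M$, the Gram matrix of the vectors $\partial_a\partial_0^\gamma\Phi(\bar s)$ with $|a|+|\gamma|\le M$ has its least eigenvalue bounded away from zero for large $d$.

**Theorem 5.2.** *Under Assumption 5.1, the flow (1) satisfies all conclusions of Theorem 4.1.*

**Proposition 5.3.** *In both regimes and at every depth $L\ge1$, the Transformer feature map satisfies Assumption 5.1.*

The proposition is proved in Appendix B and the theorem in Appendix C. No condition on individual Hermite or Taylor coefficients of $\sigma$ is needed, in contrast with the RF theorems.

## 6. MDI for Boolean Tokens

Let $\Sigma=\{\pm1\}$. The *degree profile* of $g$ is $(\|g^{=k}\|^2,\dots,\|g^{=0}\|^2)$, computed for the uniform distribution. Following Abbe et al., let $\mathrm{MD}(f)$ be the unique interpolator whose profile is lexicographically smallest.

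**Theorem 6.1.** *Let $\Sigma=\{\pm1\}$. In the setting of Theorem 4.1, or under Assumption 5.1, for every $0\le m\le k$,*
$$\|g_t-\mathrm{MD}(f_m)\|\le C\delta_m .$$
*In particular, $g_t\to\mathrm{MD}(f)$ whenever $d^{2p_*}\ll t\le d^\beta$, whatever $\nu$ and the weights of $\rho$ on $S$ are.*

For example, take the majority of three bits with the pattern $z_1=z_2=-1$ unseen. The Transformer converges to $\frac12(z_1+z_2+2z_3-z_1z_3-z_2z_3)$, the function predicted by Abbe et al. The proof is in Appendix D.

## 7. Additional Related Literature

The closest theoretical work is by Lavie et al. (2024). They use representations of the symmetric group to bound the eigenvalues of Transformer kernels, and they solve a model with linear attention and a linear feed-forward layer. We share their use of permutation symmetry. Their eigenvalue bounds do not determine which interpolator a softmax network selects.

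Hahn (2020) showed that one token has influence $O(1/d)$ under soft attention. Condition (A2) is a version of this for derivatives of all orders, at infinite width. Hahn and Rofin (2024) relate the minimal degree bias to the sharpness of minima whose sensitivity grows with $d$. That result does not separate interpolators of bounded degree. Boix-Adserà et al. (2024) study Transformer kernels on unseen symbols, and Lippl and Stachenfeld (2024) describe the additive form of kernel predictions on unseen combinations.

Tangent kernels were introduced by Jacot et al. (2018). Learning on separated polynomial time scales is known for dot-product kernels (Ghosh et al., 2021). Our rescaling of Gram matrices by degree follows the flat-limit literature (Barthelmé and Usevich, 2021) and the small-feature proof of Pushkin et al. The space used in Appendix D is a Boolean analogue of the least interpolation space of de Boor and Ron (1990).

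## 8. Conclusion

In the kernel regime, Transformer encoders have a minimal degree bias on every finite alphabet, provided that degree counts interacting tokens. Our results do not cover feature learning, causal masks or superpolynomial training times. For $q\ge3$ they also do not say which MDI is chosen when there are several. Explaining why a finite Transformer trained with AdamW selects $\min(x_1,x_2)$ remains open.

## A. Proof of Proposition 3.2

**Construction of the feature maps.** An *item* $u$ is either a pair $(i,c)\in[d]\times\Sigma$ or the pair $(0,\mathrm{cls})$, abbreviated $\mathrm{cls}$. Given $s\in\Delta^d$, set
$$\omega_{(i,c)}=\frac{s_i(c)}{d+1},\qquad\omega_{\mathrm{cls}}=\frac1{d+1}.$$
These weights sum to one. Let $r=(1,\tau)\in\mathbb R^2$ with $|\tau|\le1$, and write $\hat h=h/\|h\|$.

Take the $e_c$ and $p_i$ to be orthonormal, and start from $h_{(i,c)}=(e_c+p_i)\otimes r$. Each block uses new isonormal processes $\mathcal G,\mathcal W$, that is, linear isometries into spaces of centered Gaussian variables. It maps $h$ to $h''$ by
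$$\ell_{uu'}=\mathcal G\big((\hat h_u\otimes r)\otimes(\hat h_{u'}\otimes r)\big),\qquad A_u=\frac{\sum_{u'}\omega_{u'}e^{\ell_{uu'}}\,\hat h_{u'}\otimes r}{\sum_{u'}\omega_{u'}e^{\ell_{uu'}}},$$
$$h'_u=h_u\oplus(A_u\otimes r),\qquad h''_u=h'_u\oplus\big(\sigma(\mathcal W(\hat h'_u\otimes r))\otimes r\big).\tag{3}$$
The random objects in (3) are viewed as vectors in $L^2$ spaces, so every state is a deterministic vector in a Hilbert space. With $h_{\mathrm{cls}}$ the state after $L$ blocks, define
$$\Phi^{\mathrm{read}}(s)=\hat h_{\mathrm{cls}}\big|_{\tau=0},\qquad\Phi^{\mathrm{lazy}}(s)=\partial_\tau(\hat h_{\mathrm{cls}}\otimes r)\big|_{\tau=0}=\partial_\tau\hat h_{\mathrm{cls}}\big|_{\tau=0}\oplus\Phi^{\mathrm{read}}(s).$$

*Proof of Proposition 3.2.* Almost surely $F$ is smooth near $\theta$. As $\kappa\to\infty$, the lazy model therefore converges locally in $C^2$ to $\langle\nabla F(\theta),\vartheta\rangle$, and its flow converges on bounded time intervals. Both regimes are thus kernel gradient flows on the finite set $\Sigma^d$. It suffices to prove that the kernels converge.

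Let $\theta'$ be an independent copy of $\theta$, and run the network with parameters $\theta+\tau\theta'$. At each layer, collect the states and their $\tau$-derivatives at zero, over all positions and inputs. We claim that their Gram matrix, divided by $n$, converges in probability to the one given by (3). For the embeddings this is the law of large numbers. We continue by induction, conditioning on the earlier layers.

A matrix maps a pair $(h,\dot h)$ to $(Wh,W\dot h+W'h)$. The coordinates of the outputs are conditionally i.i.d. centered Gaussian vectors. Their covariance is the normalized Gram matrix of the vectors $h\otimes r$ and $\partial_\tau(h\otimes r)$. Hence the outputs asymptotically have this Gram matrix, have empirical mean zero, and are orthogonal to all earlier vectors. Residual additions therefore become direct sums, and layer normalization becomes $h\mapsto\hat h$. The activation step is another application of the law of large numbers.

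The attention heads are conditionally i.i.d. Within a head, the logits and their derivatives are normalized sums of $n/H$ i.i.d. centered terms, bilinear in independent Gaussian queries and keys. By the central limit theorem they converge jointly to $\ell_{uu'}$ and $\partial_\tau\ell_{uu'}$, with bounded moments. The values are independent of the logits, and the softmax map and its derivative are bounded. The normalized Gram matrix of one head thus has bounded variance, and its mean converges to the Gram matrix of the $A_u$ and $\partial_\tau A_u$. Averaging over $H\to\infty$ heads proves the claim. This settles the readout regime.

Let $\Theta_n$ be the tangent kernel and let $K$ be the Gram matrix of $\Phi^{\mathrm{lazy}}$ on $\Sigma^d$. Given $\theta$, the vector $(\partial_\tau F(x))_x$ is centered Gaussian with covariance $\Theta_n$. Given everything except the two readout vectors, it is centered Gaussian with covariance converging to $K$. Comparing characteristic functions gives
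$$\mathbb E\,e^{-\lambda v^\top\Theta_nv}\to e^{-\lambda v^\top Kv}\qquad\text{for all }v\text{ and all }\lambda>0.$$
Hence $v^\top\Theta_nv\to v^\top Kv$ in probability, and polarization finishes the proof. ∎

## B. Proof of Proposition 5.3

Permuting positions permutes the orthonormal vectors $p_i$, and (3) determines all later inner products from the initial ones. This gives (A1).

**Lemma B.1.** *Condition (A2) holds.*

*Proof.* Give a direction $(v,\eta)$ in the variables $(s,\tau)$ the norm $|v|+|\eta|$. Call a family of maps of $(s,\tau)$ *tame* if its derivatives of each order $j\ge0$ have bounded operator norm, uniformly in $d$, the items and $(s,\tau)$. For maps with random values, require this in every $L^p$ with $p<\infty$. Three operations preserve tameness.

1. *Direct sums, products, tensor products, inner products and isonormal processes.* This follows from the Leibniz rule, Hölder's inequality and the equivalence of Gaussian moments.
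2. *Averages $\sum_u\omega_uX_u$.* Indeed, $\omega$ is affine in $s$, $\sum_u\omega_u=1$, and $\sum_u|D\omega_u[v]|\le|v|$.
3. *The compositions $\sigma(X)$; $e^X$ for a tame Gaussian $X$; and $X^{-1}$, $X^{-1/2}$ for a positive $X$ with bounded negative moments.* In each case every derivative of the outer function, evaluated at $X$, has bounded moments. The chain rule and Hölder's inequality give the bounds. Taylor's formula with the same moment bounds justifies differentiation in $L^p$.

Every state contains its initial value as a direct summand, so $\|h_u\|\ge\sqrt2$ and normalization preserves tameness. The logits are centered Gaussians of variance at most four. By Jensen's inequality, the softmax denominator $Z_u$ satisfies
$$\mathbb EZ_u^{-p}\le\sum_{u'}\omega_{u'}\mathbb Ee^{-p\ell_{uu'}}\le e^{2p^2}.$$
Every step of (3) thus preserves tameness. So $\hat h_{\mathrm{cls}}\otimes r$ and its $\tau$-derivative are tame. ∎

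For (A3), it suffices to treat $\Phi^{\mathrm{read}}$, which is a direct summand of $\Phi^{\mathrm{lazy}}$. Set $\tau=0$. Let $v=(v_0,\dots,v_k)$, where each $v_i\in\mathbb R^\Sigma$ has sum zero, and put
$$s_i(v)=\nu+v_0+d\,v_i\mathbf 1_{i\le k}.$$
In the bases $(\nu\chi_b)_{b\ge1}$, the partial derivatives in $v$ are the operators $\partial_{i,b}$ with $0\le i\le k$. Let $\hat h(v)$ denote the vector $\hat h'_{\mathrm{cls}}$ of the last block.

**Lemma B.2.** *The least singular value of $D\hat h(0)$ is bounded away from zero for large $d$.*

*Proof.* The last state $h'_{\mathrm{cls}}$ has bounded norm. Among its direct summands are the constant vector $e=e_{\mathrm{cls}}+p_0$ and the first-block attention output $A=A_{\mathrm{cls}}$. So $A$ equals the corresponding component of $\hat h$ multiplied by $2/\langle\hat h,e\rangle$, and $\langle\hat h,e\rangle$ is bounded below. Hence $\|DA[v]\|\le C\|D\hat h[v]\|$, and it suffices to bound $DA$ from below.

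In the first block $\exp\ell_{\mathrm{cls},(i,c)}=X_cY_i$, where all $X_c,Y_i$ are i.i.d. nondegenerate lognormal variables. Put $X=(X_c)_{c\in\Sigma}$ and
$$Z=\frac1d\Big(X_{\mathrm{cls}}Y_0+\sum_{i=1}^dY_i\langle s_i,X\rangle\Big).$$
Then
$$\sqrt2\,\langle A,p_i\rangle=\frac{Y_i\langle s_i,X\rangle}{dZ},\qquad\sqrt2\,\langle A,e_c\rangle=\frac{X_c\sum_{i=1}^dY_is_i(c)}{dZ}.$$
At $v=0$ we have $Z\to\langle\nu,X\rangle\mathbb EY_1$ in every $L^p$, with bounded negative moments. So the derivatives of these components, for $i\le k$ and $c\in\Sigma$, converge in $L^2$ to a linear map of $v$. We show that this map is injective.

Its $p_i$ component is $Y_i\langle v_i,X\rangle/(\langle\nu,X\rangle\mathbb EY_1)$, which vanishes only if $v_i=0$. When $v_1=\dots=v_k=0$, its $e_c$ component is
$$X_c\,\frac{v_0(c)\langle\nu,X\rangle-\nu(c)\langle v_0,X\rangle}{\langle\nu,X\rangle^2}.$$
This vanishes only if $v_0$ is proportional to $\nu$. Since $v_0$ has sum zero, that forces $v_0=0$. ∎

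**Lemma B.3.** *Condition (A3) holds.*

*Proof.* One direct summand of $\Phi^{\mathrm{read}}$ is $\eta(v)\,\sigma(\mathcal W\hat h(v))$, where the scalar $\eta=1/\|h''_{\mathrm{cls}}\|$ is bounded below. We prove the eigenvalue bound for all partial derivatives of this summand of order at most $M$, where $M\ge1$.

Suppose that it fails along a sequence $d\to\infty$. By Lemma B.1, the derivatives of $\eta$ and $\hat h$ at zero up to order $M$ are bounded. Those of $\hat h$ span a space of bounded dimension, which we embed isometrically in a fixed $\mathbb R^N$. Pass to a subsequence on which all these derivatives converge. The Gram matrix depends continuously on them.

After normalizing the limiting Taylor polynomial, we obtain a smooth map $\hat h$ into the unit sphere of $\mathbb R^N$ and a smooth $\eta$ with $\eta(0)>0$, for which the Gram matrix is singular. By Lemma B.2, $D\hat h(0)$ is injective. Absorbing $\eta$ by the Leibniz rule gives a nonzero combination $\mathcal D$ of partial derivatives at zero such that
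$$\mathcal D\,\sigma(\mathcal W\hat h)=0 .$$

Let $j$ be the order of $\mathcal D$. Since $\sigma$ is not a polynomial, it has a nonzero Hermite coefficient of some index $l\ge j$. The projection of $\sigma(\mathcal W\hat h)$ on the $l$-th Gaussian chaos is, up to a fixed isometry, a nonzero multiple of $\hat h^{\otimes l}$. Therefore $\mathcal D\hat h^{\otimes l}=0$.

The vector $\hat h(0)$ and the first partial derivatives of $\hat h$ are linearly independent. So there are linear forms taking $\hat h(v)$ to $1+O(\|v\|^2)$, and to any chosen coordinate of $v$ plus $O(\|v\|^2)$. A product of $l$ such forms gives any monomial of degree $j$ in $v$, plus $O(\|v\|^{j+1})$. Since $\mathcal D$ annihilates these products, all its coefficients of order $j$ vanish. This is a contradiction. ∎

## C. Proof of Theorem 5.2

Set $\varepsilon=d^{-1/2}$ and fix an integer $M\ge\max(k,4\beta)$. Implied constants do not depend on $d$, $t$ or $f$. Unless stated otherwise, pairs $(a,\gamma)$ satisfy $|a|+|\gamma|\le M$, so all matrices below have fixed size.

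By (A1), permutations act unitarily on the closed span $\mathcal H$ of the $\Phi(s)$, with $\pi\Phi(s)=\Phi(\pi s)$. For $I\subseteq[k]$, let $\mathcal H_I$ be the space of vectors invariant under all permutations of $[d]\setminus I$. Let $\Pi$ be the average over permutations of the last $d-k$ positions. It is the orthogonal projection on $\mathcal H_{[k]}$.

### C.1 Expansion of the features

Write $\widehat\Phi(\alpha)=\mathbb E_{\nu^d}[\chi_\alpha\Phi]$.

**Lemma C.1.** *For $|\alpha|\le M$,*
$$\widehat\Phi(\alpha)=d^{-|\alpha|}\big(\partial_\alpha\Phi(\bar s)+O(1/d)\big).$$
*Moreover, $\sum_{|\alpha|>M}\|\widehat\Phi(\alpha)\|^2=O(\varepsilon^{2M+2})$.*

*Proof.* For a function $\psi$ of one soft token, define
$$J_b\psi=\sum_c\nu(c)\chi_b(c)\psi(c),\qquad J'_0\psi=\psi(\nu),\qquad J'_b\psi=D\psi(\nu)[\nu\chi_b]\quad(b\ge1).$$
By Taylor's formula at $\nu$, each $J_b-J'_b$ is a bounded average of second derivatives. For $b\ge1$, both $J_b$ and $J'_b$ are bounded averages of first derivatives. The functionals $J_0,J'_0$ are probability averages. By (A2), each derivative in a single position contributes a factor $O(1/d)$.

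Now $\widehat\Phi(\alpha)=(\bigotimes_iJ_{\alpha_i})\Phi$ and $d^{-|\alpha|}\partial_\alpha\Phi(\bar s)=(\bigotimes_iJ'_{\alpha_i})\Phi$. Replace $J$ by $J'$ one position at a time. A position in $\operatorname{supp}\alpha$ costs $O(d^{-|\alpha|-1})$, and any other position costs $O(d^{-|\alpha|-2})$. Summing proves the first claim.

Let $\mathbb E_i$ average over $x_i$. For $I\subseteq[d]$ of size $M+1$, the function $\prod_{i\in I}(\mathrm{Id}-\mathbb E_i)\Phi$ is an average of mixed differences, so it is $O(d^{-M-1})$. Its squared $L^2$ norm equals $\sum_{\operatorname{supp}\alpha\supseteq I}\|\widehat\Phi(\alpha)\|^2$. Sum over the at most $d^{M+1}$ sets $I$. ∎

For a token sequence $x$ of any length, define symmetric functions $E_\gamma$ by
$$\sum_\gamma E_\gamma(x)u^\gamma=\prod_i\Big(1+\sum_{b\ge1}u_b\chi_b(x_i)\Big).$$
Thus $E_\gamma$ is the sum of the $\chi_\alpha$ in which each $b\ge1$ occurs $\gamma_b$ times. Multiplying and dividing generating functions gives
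$$E_\gamma(x)=\sum_{\delta\le\gamma}E_\delta(z)E_{\gamma-\delta}(y),\qquad E_\gamma(y)=\sum_{\delta\le\gamma}R_\delta(z)E_{\gamma-\delta}(x).\tag{4}$$
Here $R_0=1$, and $R_\delta$ is a homogeneous polynomial of degree $|\delta|$ in the $\chi_b(z_i)$ that does not depend on $d$. Put
$$P_\gamma(x)=\sqrt{\gamma!}\,\varepsilon^{|\gamma|}E_\gamma(x).$$
It is important that $P_\gamma$ is symmetric in all $d$ positions.

Call a matrix *small* if its rows and columns carry labels $\gamma,\gamma'$ and its entries are $O(\varepsilon^{\max(1,||\gamma|-|\gamma'||)})$. Products of small matrices are small. By the Neumann series, the inverse of the identity plus a small matrix has the same form.

**Lemma C.2.** *Let $z$ have a fixed law, independent of $y\sim\nu^{d-k}$, and let the functions $\varphi_j(z)$ be orthonormal. The Gram matrix of the functions $\varphi_jP_\gamma$, $|\gamma|\le M$, is the identity plus a small matrix.*

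*Proof.* The functions $\sqrt{\gamma!}\,\varepsilon^{|\gamma|}E_\gamma(y)$ are orthogonal, with squared norms $1+O(1/d)$. Expand $P_\gamma$ and $P_{\gamma'}$ using (4). Only terms with $\gamma-\delta=\gamma'-\delta'$ contribute, and they are $O(\varepsilon^{|\delta|+|\delta'|})$. The term $\delta=\delta'=0$ gives the identity up to $O(1/d)$. Every other term has $|\delta|+|\delta'|\ge\max(1,||\gamma|-|\gamma'||)$. ∎

In particular, the $\chi_aP_\gamma$ are linearly independent for large $d$. Let $\Psi$ be the part of $x\mapsto\Pi\Phi(x)$ of degree at most $M$.

**Lemma C.3.** *There are bounded vectors $\Phi_{a,\gamma}$ such that*
$$\Psi(x)=\sum_{a,\gamma}d^{-|a|}\varepsilon^{|\gamma|}\chi_a(z)P_\gamma(x)\,\Phi_{a,\gamma}.\tag{5}$$
*Their Gram matrix is uniformly positive definite, and $\Phi_{a,\gamma}$ is within $O(1/d)$ of $\mathcal H_{\operatorname{supp}a}$.*

*Proof.* The operator $\partial_0^\gamma$ is an average over $|\gamma|$-tuples of positions. Only a fraction $O(1/d)$ of these tuples have a repetition or meet $[k]$. So Lemma C.1 gives
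$$\Psi(x)=\sum_{a,\gamma}d^{-|a|-|\gamma|}\chi_a(z)E_\gamma(y)\big(\partial_a\partial_0^\gamma\Phi(\bar s)+O(1/d)\big).$$
Substitute the second identity of (4) and expand $\chi_aR_\delta$ in the basis $\chi_{a'}$. All terms have $|a'|\le|a|+|\delta|$. Those with strict inequality contribute $O(1/d)$ to $\Phi_{a',\gamma-\delta}$. Those with equality have $\operatorname{supp}a\subseteq\operatorname{supp}a'$, strictly if $\delta\ne0$. After renaming the indices, we get (5) with
$$\sqrt{\gamma!}\,\Phi_{a,\gamma}=\partial_a\partial_0^\gamma\Phi(\bar s)+\sum_{\substack{(a',\gamma'):\\ \operatorname{supp}a'\subsetneq\operatorname{supp}a}}c^{a,\gamma}_{a',\gamma'}\,\partial_{a'}\partial_0^{\gamma'}\Phi(\bar s)+O(1/d),$$
where the coefficients do not depend on $d$. This change of vectors is unitriangular, so (A2) and (A3) give the Gram bounds. All the derivatives on the right lie in $\mathcal H_{\operatorname{supp}a}$. ∎

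### C.2 Separation of degrees

**Lemma C.4.**

*(i) If $|a|<|a'|$, then $\langle\Phi_{a,\gamma},\Phi_{a',\gamma'}\rangle=O(d^{|a|-|a'|})$. If also $\gamma=0$, the bound improves by a factor $\varepsilon$.*

*(ii) If $|a|=|a'|$ and the supports differ, then $\langle\Phi_{a,\gamma},\Phi_{a',\gamma'}\rangle=O(1/d)$.*

*Proof.* We first show the exact relation
$$\Phi_{a,\gamma}\perp\mathcal H_I\quad\text{whenever }\operatorname{supp}a\not\subseteq I.\tag{6}$$
Let $w\in\mathcal H_I$. The function $\langle w,\Psi(x)\rangle$ is the part of $\langle w,\Phi(x)\rangle$ of degree at most $M$, so it is symmetric in the positions outside $I$. It is therefore a combination of the functions $\chi_a(z)E_\gamma(x_{[d]\setminus I})$ with $\operatorname{supp}a\subseteq I$. By (4), with $I$ in place of $[k]$, it is a combination of the $\chi_aP_\gamma$ with $\operatorname{supp}a\subseteq I$. Comparing coefficients with (5) proves (6). Part (ii) follows from (6) and the last claim of Lemma C.3.

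For (i), set $w=\Phi_{a',\gamma'}$ and $m=|a'|$. The function $\chi_aP_\gamma$ has degree at most $M$ and is symmetric in the positions outside $\operatorname{supp}a$. Hence
$$\mathbb E_{\nu^d}[\chi_aP_\gamma\Psi]=\mathbb E_{\nu^d}[\chi_aP_\gamma\Phi]\in\mathcal H_{\operatorname{supp}a}.$$
By (6), the function $\langle w,\Psi\rangle$ is then orthogonal to every $\chi_aP_\gamma$ with $|a|<m$.

The coefficients of this function are $c_{a,\gamma}=d^{-|a|}\varepsilon^{|\gamma|}\langle w,\Phi_{a,\gamma}\rangle$. Split them into $c_-$, where $|a|<m$, and $c_+$, where $|a|\ge m$. Split the Gram matrix $B$ of the $\chi_aP_\gamma$ under $\nu^d$ in the same way. The orthogonality says that
$$c_-=-B_{--}^{-1}B_{-+}c_+ .$$
The matrix $B_{--}^{-1}B_{-+}$ is small by Lemma C.2. An entry of $c_+$ with label $\gamma''$ is $O(d^{-m}\varepsilon^{|\gamma''|})$. Consequently $c_{a,\gamma}=O(d^{-m}\varepsilon^{\max(1,|\gamma|)})$ for $|a|<m$, which is (i). ∎

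### C.3 The training dynamics

Choose an orthonormal basis $(\varphi_j)$ of $L^2(\rho)$ and levels $m(j)$ such that $V_m|_S=\operatorname{span}\{\varphi_j:m(j)\le m\}$ for all $m$. Let $\iota=(j,\gamma)$ range over the pairs with $m(j)+|\gamma|\le M$, and write $m_\iota=m(j)$. On the seen domain, (5) becomes
$$\Psi=\sum_\iota D_\iota\,\varphi_jP_\gamma\,U_\iota,\qquad D_\iota=d^{-m_\iota}\varepsilon^{|\gamma|},\qquad U_\iota=\sum_{a:\ m_\iota\le|a|\le M-|\gamma|}d^{\,m_\iota-|a|}\langle\chi_a,\varphi_j\rangle_\rho\,\Phi_{a,\gamma}.$$

For each $m$, the vectors $(\langle\chi_a,\varphi_j\rangle_\rho)_{|a|=m}$ with $m(j)=m$ are linearly independent. Indeed, a vanishing combination would give a function in $V_m|_S$ orthogonal to all of $V_m|_S$. By Lemma C.3, the Gram matrix $Q$ of the $U_\iota$ is therefore bounded and uniformly positive definite. Lemma C.4(i) and the triangle inequality give
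$$\langle\Phi_{a,\gamma},U_\iota\rangle=O\big(d^{-||a|-m_\iota|}\big),\qquad Q_{\iota\iota'}=O\big(d^{-|m_\iota-m_{\iota'}|}\big),\tag{7}$$
for all $(a,\gamma)$, $\iota$ and $\iota'$. The first bound improves by a factor $\varepsilon$ when $\gamma=0$ and $m_\iota>|a|$.

Define $T:\mathcal H\to L^2(\mu)$ by $Tw=\langle w,\Psi\rangle$. The flow (1) with $\Psi$ in place of $\Phi$ is
$$w'_t=\int_0^te^{-t'T^*T}T^*f\,dt'.$$

**Lemma C.5.** *We have $w'_t=\sum_\iota d^{m_\iota}\xi_\iota U_\iota$, where $\xi$ is linear in $f$ and*
$$|\xi_\iota|\le C\min\{1,\ t\,d^{-2m_\iota},\ d^{\,p_*-m_\iota}\}.$$

*Proof.* Let $G$ be the Gram matrix of the $\varphi_jP_\gamma$ in $L^2(\mu)$. By Lemma C.2, $G^{-1}$ is the identity plus a small matrix. Let $\mathbf f$ be the coefficient vector of $f$ in this family, which is supported on $\gamma=0$. Put $D=\operatorname{diag}(D_\iota)$ and $N=\operatorname{diag}(d^{m_\iota})$.

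Take a complex $\lambda\ne0$ with $|\arg\lambda|\le3\pi/4$. Then $(T^*T+\lambda)^{-1}T^*f=\sum_\iota\eta_\iota U_\iota$, where $(DGDQ+\lambda)\eta=DG\mathbf f$. Equivalently,
$$\mathcal M\eta=D^{-1}\mathbf f,\qquad\mathcal M=Q+\lambda D^{-1}G^{-1}D^{-1}.$$
Let $\Lambda$ be diagonal with entries $\Lambda_\iota=\max(1,|\lambda|D_\iota^{-2})$. For reals $b,b'\ge0$ we have $|b+\lambda b'|\ge\cos(3\pi/8)(b+|\lambda|b')$. Hence $|v^*\mathcal Mv|\ge c\,v^*\Lambda v$ for all complex $v$, with $c>0$ fixed. All singular values of $\Lambda^{-1/2}\mathcal M\Lambda^{-1/2}$ are thus at least $c$. The matrix
$$\mathcal M'=N^{-1}\mathcal MN\Lambda^{-1}$$
has the same determinant, so $|\det\mathcal M'|$ is bounded below.

For $\iota=(j,\gamma)$ and $\iota'=(j',\gamma')$,
$$\mathcal M'_{\iota\iota'}=\frac{d^{\,m_{\iota'}-m_\iota}Q_{\iota\iota'}}{\Lambda_{\iota'}}+\frac{\lambda D_{\iota'}^{-2}}{\Lambda_{\iota'}}\,\varepsilon^{|\gamma'|-|\gamma|}(G^{-1})_{\iota\iota'}.$$
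The first term is bounded by (7), and the second by the form of $G^{-1}$. By Cramer's rule, $\mathcal M'$ has a bounded inverse, uniformly in $\lambda$. Since $\mathcal M'\Lambda N^{-1}\eta=N^{-1}D^{-1}\mathbf f=\mathbf f$, we conclude that
$$|\eta_\iota|\le Cd^{m_\iota}\min(1,D_\iota^2/|\lambda|).\tag{8}$$

Let $\mathcal C$ be the contour formed by the arc $|\zeta|=1$, $|\arg\zeta|\le3\pi/4$, and the two radial rays from its endpoints to infinity. Orient it counterclockwise around the negative real axis. The residue theorem, applied to each eigenvalue of $T^*T$, gives
$$w'_t=\frac1{2\pi i}\int_{\mathcal C}\frac{e^\zeta}{\zeta}\,(T^*T+\zeta/t)^{-1}T^*f\,d\zeta .$$
On $\mathcal C$ the function $e^\zeta/\zeta$ is integrable and $|\zeta/t|\ge1/t$. So (8) yields the first two bounds on $\xi_\iota$.

For the third, put $w^\circ=\sum_\iota(Q^{-1}D^{-1}\mathbf f)_\iota U_\iota$. Then
$$Tw^\circ=f,\qquad\|w^\circ\|=O(d^{p_*}),\qquad w'_t=(\mathrm{Id}-e^{-tT^*T})w^\circ.\tag{9}$$
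Thus $\|w'_t\|=O(d^{p_*})$. Since $Q$ is uniformly positive definite, $d^{m_\iota}\xi_\iota=O(d^{p_*})$. ∎

*Proof of Theorem 5.2.* The flow (1) is invariant under permutations of $y$. Hence $w_t\in\mathcal H_{[k]}$, and $\Phi$ may be replaced by $\Pi\Phi$. By Lemma C.1, $\Pi\Phi-\Psi=O(\varepsilon^{M+1})$ in $L^2(\nu^d)$. The same holds in $L^2(\mu)$, because $\mu$ has bounded density with respect to $\nu^d$. For positive semidefinite operators, $\|e^{-tB}-e^{-tB'}\|\le t\|B-B'\|$. It follows that
$$\|g_t-\langle w'_t,\Psi\rangle\|=O\big((1+t)^2\varepsilon^{M+1}\big)=O(\varepsilon),$$
where we used $M\ge4\beta$.

By (5) and Lemma C.5, the coefficient of $\chi_aP_\gamma$ in $\langle w'_t,\Psi\rangle$ is
$$\varepsilon^{|\gamma|}\sum_\iota d^{\,m_\iota-|a|}\,\xi_\iota\,\langle\Phi_{a,\gamma},U_\iota\rangle .$$
Each summand is bounded by (7), so the coefficients with $\gamma\ne0$ are $O(\varepsilon)$. For $\gamma=0$, the summands with $m_\iota<|a|$ are $O(d^{-2})$. Those with $m_\iota>|a|$ are $O(\varepsilon)$, by the improved form of (7). Hence (a) holds with
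$$\tilde g_t=\sum_a\chi_a\sum_{\iota:\,m_\iota=|a|}\xi_\iota\,\langle\Phi_{a,0},U_\iota\rangle,\tag{10}$$
and Lemma C.5 gives (b).

For (c), write $f=f_m+f_\perp$ and use linearity. For the target $f_m$, (9) shows that the training residual has norm
$$\|Te^{-tT^*T}w^\circ\|_{L^2(\mu)}\le\|w^\circ\|/\sqrt t=O(d^m/\sqrt t).$$
For the target $f_\perp$, which vanishes if $m\ge p_*$, Lemma C.1 gives
$$T^*f_\perp=\sum_{|a|>m}\langle f_\perp,\chi_a\rangle_\rho\,\widehat\Phi(a,0)=O(d^{-m-1}).$$
Since $(1-e^{-b})^2\le b$ for $b\ge0$, the output on the seen domain has norm
$$\|(\mathrm{Id}-e^{-tTT^*})f_\perp\|_{L^2(\mu)}\le\sqrt t\,\|T^*f_\perp\|=O(\sqrt t/d^{m+1}).$$
Together with $\|\tilde g_t-Tw'_t\|_{L^2(\mu)}=O(\varepsilon)$, these bounds prove (c).

Finally, (a) and (b) place $g_t$ within $O(\varepsilon)$ of a function in $V_{p_*}$. By (c), that function differs from $f$ on $S$ by $O(\delta_{p_*})$. Correcting it with a fixed right inverse of the restriction map $V_{p_*}\to V_{p_*}|_S$ proves (2). ∎

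## D. Proof of Theorem 6.1

For $q=2$, identify each index $a$ with its support $I$. Let $\mathcal P_\nu$ be the space of functions
$$g=\sum_{m=0}^k\sum_{|I|=m}\langle\chi_I,\psi_m\rangle_\rho\,\chi_I,\qquad\psi_m\in L^2(\rho),\quad\psi_m\perp V_{m-1}|_S .$$

**Lemma D.1.** *The space $\mathcal P_\nu$ does not depend on $\nu$. Restriction to $S$ is a bijection $\mathcal P_\nu\to L^2(\rho)$, with inverse $f\mapsto\mathrm{MD}(f)$.*

*Proof.* Write $u^I=\prod_{i\in I}u_i$. Let $\mathcal P$ be the span of the multilinear polynomials
$$g_{m,\psi}(u)=\sum_{|I|=m}\langle z^I,\psi\rangle_\rho\,u^I,\qquad\psi\perp V_{m-1}|_S .$$
Let $\bar z$ be the mean of $\nu$. Then $\chi_1(z_i)$ is proportional to $z_i-\bar z$, so $\mathcal P_\nu$ is the translate of $\mathcal P$ by $(\bar z,\dots,\bar z)$.

For $m\ge1$ we have $z_j\psi\perp V_{m-2}|_S$ and $\partial g_{m,\psi}/\partial u_j=g_{m-1,z_j\psi}$. To see the second fact, note that the terms of $g_{m-1,z_j\psi}$ with $j\in I$ vanish, because then $z^Iz_j\in V_{m-2}$. So $\mathcal P$ is closed under differentiation, and hence under translation. This proves $\mathcal P_\nu=\mathcal P$.

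Now take $\nu$ uniform and $g\in\mathcal P$. Let $e\ne0$ vanish on $S$ and have degree $m$. Then
$$\langle g^{=m},e^{=m}\rangle=\langle\psi_m,e^{=m}\rangle_\rho=\langle\psi_m,e\rangle_\rho=0 .$$
Thus $g+e$ agrees with $g$ in all degrees above $m$ and has strictly larger energy in degree $m$. It follows that $g=\mathrm{MD}(g|_S)$, and that restriction is injective. By the linear independence noted in Section C.3, $\dim\mathcal P\ge\sum_m\#\{j:m(j)=m\}=|S|$. So restriction is bijective. ∎

*Proof of Theorem 6.1.* Permutations of $[k]$ act unitarily on $\mathcal H$ and fix each $P_\gamma$. By uniqueness of the expansion (5), they permute the vectors $\Phi_{I,\gamma}$ according to their action on $I$. Hence $\langle\Phi_{I,0},\Phi_{I,\gamma}\rangle=c_{m,\gamma}$ depends on $I$ only through $m=|I|$.

By Lemma C.4(ii), for $|I|=m(j)=m$,
$$\langle\Phi_{I,0},U_{j,\gamma}\rangle=c_{m,\gamma}\langle\chi_I,\varphi_j\rangle_\rho+O(1/d).$$
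Substituting in (10) shows that $\tilde g_t$ is within $O(1/d)$ of the element $g\in\mathcal P_\nu$ defined by
$$\psi_m=\sum_{(j,\gamma):\,m(j)=m}c_{m,\gamma}\,\xi_{j,\gamma}\,\varphi_j .$$
By (c), $\|g-f_m\|_\rho=O(\delta_m)$. By Lemma D.1, $\mathrm{MD}$ is a linear map independent of $d$ and $g=\mathrm{MD}(g|_S)$. Therefore $\|g-\mathrm{MD}(f_m)\|=O(\delta_m)$, and (a) completes the proof. ∎
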